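# The additive eigenvalues of the Bellman equation in a single product manufacturing system

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of constants for which the ergodic Bellman equation of a single product manufacturing system has a $C^1$ solution. The demand is an irreducible Markov chain on $\{1,\dots,d\}$ with $d\ge2$, the capacity exceeds $d$, and the cost $h$ is convex and coercive with $h'/h\to0$ at infinity. The set is shown to be the union of a half-line and a compact null set whose gap lengths are summable to the power $1/3$. For reversible demand it is always disconnected, and the exponent $1/3$ is sharp. For two demand states, every disconnected set of this form occurs.

2020 Mathematics Subject Classification. Primary 93E20, Secondary 35F21, 90B30, 28A80.

## 1 Introduction

The subject of this paper is the first order system

$$\lambda=F\Big(\frac{\partial v}{\partial x}(x,i)\Big)-i\frac{\partial v}{\partial x}(x,i)+Av(x,i)+h(x),\qquad x\in\mathbb R,\ i\in Z=\{1,\dots,d\}.\tag{1}$$

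Here $F(p)=k\min\{p,0\}$ with $k>d$, the function $h$ is convex, and $A=(q_{ij})$ generates an irreducible Markov chain $z(t)$ on $Z$. A solution is a pair $(v,\lambda)$ with $v(\cdot,i)\in C^1(\mathbb R)$ for all $i$. No growth or sign condition is imposed on $v$. We write $\Sigma$ for the set of constants $\lambda$, or additive eigenvalues, that occur in solutions.

Equation (1) belongs to the problem of minimizing the long-run average of $h(x(t))$, where the inventory obeys $dx/dt=p(t)-z(t)$ and the production rate satisfies $0\le p(t)\le k$; see [12] for such models. Ohashi [10], following the vanishing discount method of Bensoussan and Frehse [4], constructed a convex solution and identified its constant with the optimal cost. We ask which other constants occur.

For related equations in the whole space, the answer is a half-line ending at a critical value. This holds for classical solutions of viscous Hamilton–Jacobi equations (Ichihara [7], Barles and Meireles [2]) and for viscosity solutions of first order equations (see Ishii and Siconolfi [8]). The closest result to our setting is that of Arapostathis, Biswas and Roychowdhury [1, Theorem 1.1], who obtain a half-line for classical solutions of weakly coupled viscous systems. A half-line is also the answer for (1) when $d=1$, as $v'=h-\lambda$ shows. For viscosity solutions of first order systems on the torus we refer to [6].

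Our purpose is to show that random demand changes the answer. Let $d\ge2$, and let $h$ be coercive with $h'/h\to0$ at infinity. We prove that $\Sigma=(-\infty,\min K]\cup K$, where $K$ is a compact set with

$$|K|=0,\qquad \sum_{I\text{ a gap of }K}|I|^{1/3}<\infty.\tag{2}$$

A gap is a bounded component of $\mathbb R\setminus K$, and $|\cdot|$ is Lebesgue measure. For reversible chains $K$ has at least two points. Conversely, fix $k$ and a reversible chain. Every compact set with (2) and at least two points then arises from some $h$, provided, when $d\ge3$, that its largest point is isolated. In particular $K$ can contain a Cantor set. In the example of [10] we find $\Sigma=(-\infty,-5/9]\cup\{0\}$.

The method rests on the fact that $\partial v/\partial x$ can change sign only in a degenerate way. Conditions like (2) go back to Besicovitch and Taylor [5]. They were related to critical values of smooth functions by Kaufman [9] and by Bates and Norton [3], and Lemma 4.2 is a version of the construction used there. Our exponent is smaller than the exponent $1/2$ in the Sard theorem for differences of convex functions [11].

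Section 2 gives the half-line and the largest eigenvalue, and (2) is proved in §3. The converse occupies §4, and §5 contains examples.

## 2 Existence

We make the following assumptions:

$$d\ge2,\qquad k>d,\tag{3}$$

$$h\text{ is convex and }h(x)\to\infty\text{ as }|x|\to\infty,\tag{4}$$

$$h'(x)/h(x)\to0\text{ as }|x|\to\infty,\tag{5}$$

where $h'$ is the right derivative. For convex $h$, condition (5) holds if $h$ is comparable to a power of $|x|$ at each end of the line. It does not follow from a polynomial upper bound alone. It implies that $h$ and $h'$ grow subexponentially, and that $h(x+s)/h(x)\to1$ as $|x|\to\infty$, locally uniformly in $s$. Put $\lambda^*=\min h$.

We regard $v(x)$ as a column vector. Vector inequalities are componentwise, vectors carry the maximum norm, and $\mathbf 1=(1,\dots,1)^{\mathsf T}$. The row vector $\pi>0$ is the equilibrium distribution of $A$. Set

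$$a_i=i,\quad b_i=k-i,\quad \bar a=\sum_i\pi_ia_i,\quad\bar b=\sum_i\pi_ib_i,\quad H(u)_i=\max\{a_iu_i,-b_iu_i\}.$$

Then (1) reads

$$H(v')=Av+(h-\lambda)\mathbf 1.\tag{6}$$

Let $D=\operatorname{diag}(a_i)$ and $Q=D^{-1}A$. This is an irreducible generator with equilibrium distribution $\nu=\pi D/\bar a$, so $e^{sQ}\to\mathbf 1\nu$ exponentially fast.

The reflection $x\mapsto-x$ interchanges $a$ and $b$. The arguments of §§2–3 apply equally after this interchange, and we call the resulting statements mirror images.

**Lemma 2.1** *Assume (3) and (4). A continuous $u:\mathbb R\to\mathbb R^d$ is the derivative of a solution with constant $\lambda$ if and only if $w=H(u)$ is locally Lipschitz and*

$$w'=Au+h'\mathbf 1\ \text{ a.e.},\qquad \pi w=h-\lambda.\tag{7}$$

*In that case $u$ determines $v$ up to a constant multiple of $\mathbf 1$, $u$ is locally Lipschitz, and*

$$|u|\le C(h-\lambda),\qquad |u'|\le C(h-\lambda+|h'|)\ \text{ a.e.},\tag{8}$$

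*with $C$ depending only on $A$ and $k$.*

**Proof.** Necessity follows from (6) and $\pi A=0$. Conversely, $A$ has range $\ker\pi$ and kernel $\mathbb R\mathbf 1$. So we can solve $Av(0)=w(0)-(h(0)-\lambda)\mathbf 1$, uniquely modulo $\mathbf 1$, and integrate $v'=u$.

The first bound in (8) follows from $w\ge0$ and $\pi w=h-\lambda$. The continuous function $u_i$ equals $w_i/a_i$ or $-w_i/b_i$ on each interval where it does not vanish. Splitting an interval at a zero of $u_i$ if necessary, we obtain the Lipschitz property and the second bound from (7). ∎

Given the first equation in (7), it suffices to check the second at one point. Note also that $w$ has one-sided derivatives everywhere, namely $w'(x\pm)=Au(x)+h'(x\pm)\mathbf 1$.

**Theorem 2.2** *Under (3) and (4), the set $\Sigma$ is closed and $\max\Sigma=\lambda^*$. There is a convex solution $v^*$ with constant $\lambda^*$.*

**Proof.** Since $\pi w\ge0$, we have $\Sigma\subset(-\infty,\lambda^*]$. Closedness follows from (7), (8) and the Ascoli–Arzelà theorem. Let $x^*$ minimize $h$, and put

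$$u(x)=\int_0^{x-x^*}e^{sQ}D^{-1}\mathbf 1\,h'(x-s)\,ds,\qquad x\ge x^*.$$

This function is nonnegative and nondecreasing, and $Du'=Au+h'\mathbf 1$. Use the mirror image for $x\le x^*$. Then (7) holds with $\lambda=\lambda^*$. ∎

The function $v^*$ is the solution found in [10]. We next construct solutions that correspond to never producing. Define

$$\rho(s)=e^{sQ}(\bar aD^{-1}\mathbf 1-\mathbf 1),\qquad m(x)=h(x)\mathbf 1+\int_0^\infty\rho(s)h'(x-s)\,ds.\tag{9}$$

We have $\rho(0)\ne0$ and $\nu\rho=0$, so $\rho$ decays exponentially. Differentiation gives

$$Dm'=Am+\bar ah'\mathbf 1,\qquad \nu m=h.\tag{10}$$

By (5), $h'(x-s)/h(x)\to0$ as $|x|\to\infty$. For each $\varepsilon>0$ this quotient is bounded by $C_\varepsilon e^{\varepsilon s}$ when $|x|$ is large. Dominated convergence yields $m/h\to\mathbf 1$, so each $m_i$ is coercive.

Define $\tilde Q,\tilde\nu,\tilde\rho$ with $b$ in place of $a$. The mirror image of $m$ is

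$$\tilde m(x)=h(x)\mathbf 1-\int_0^\infty\tilde\rho(s)h'(x+s)\,ds.$$

Put

$$\lambda_+=\min_{x,i}m_i(x),\quad\lambda_-=\min_{x,i}\tilde m_i(x),\quad\lambda_c=\max\{\lambda_+,\lambda_-\},\quad u^\lambda=\frac{m-\lambda\mathbf 1}{\bar a}.$$

**Theorem 2.3** *Under (3)–(5), $(-\infty,\lambda_c]\subset\Sigma$. If the chain is reversible, that is, $\pi_iq_{ij}=\pi_jq_{ji}$, then $\lambda_c<\lambda^*$.*

**Proof.** For $\lambda\le\lambda_+$ we have $u^\lambda\ge0$, so (10) gives (7). The case $\lambda\le\lambda_-$ is the mirror image.

If the chain is reversible, $Q$ is self-adjoint in $L^2(\nu)$. Hence

$$\rho(s)=\sum_l e^{-\kappa_ls}\varphi^l,\qquad0<\kappa_1<\kappa_2<\cdots,\tag{11}$$

where the sum is finite and nonempty, and the vectors $\varphi^l\in\ker\nu$ are linearly independent. At a minimizer $x^*$ of $h$,

$$m(x^*)-\lambda^*\mathbf 1=\sum_l\varphi^l\int_0^\infty e^{-\kappa_ls}h'(x^*-s)\,ds.$$

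Every integral is negative, so this vector is nonzero. It lies in $\ker\nu$ and therefore has a negative component. Thus $\lambda_+<\lambda^*$, and likewise $\lambda_-<\lambda^*$. ∎

## 3 Properties

Throughout this section we assume (3)–(5). We first show that the components of $v'$ have a common sign near each end of the line.

**Lemma 3.1** *For every solution, $v'(x)/h(x)$ converges to $\mathbf 1/\bar a$ or to $-\mathbf 1/\bar b$ as $x\to\infty$. The same is true as $x\to-\infty$.*

**Proof.** Let $|x_n|\to\infty$. By (5) and (8), a subsequence of $v'(x_n+\cdot)/h(x_n)$ converges locally uniformly. Its limit $U$ is bounded and Lipschitz, and $W=H(U)$ satisfies $W'=AU$ and $\pi W=1$. By continuity of $v'/h$, it suffices to show that $U\equiv\mathbf 1/\bar a$ or $U\equiv-\mathbf 1/\bar b$.

Let $\Phi=\frac12\sum_i\pi_iU_iW_i$. Since $U_i'W_i=U_iW_i'$ a.e. and $\pi A=0$,

$$\Phi'=\sum_i\pi_iU_i(AU)_i=-\frac12\sum_{i\ne j}\pi_iq_{ij}(U_i-U_j)^2.$$

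The right side is Lipschitz, and it is integrable because $\Phi$ is bounded. So it tends to zero at $\pm\infty$. By irreducibility and $\pi W=1$, the function $U$ tends to $\mathbf 1/\bar a$ or $-\mathbf 1/\bar b$ at each end.

Suppose $U(-\infty)=\mathbf 1/\bar a$. On the maximal left half-line where $U>0$ we have $U'=QU$. Thus $U(x)=e^{sQ}U(x-s)\to\mathbf 1/\bar a$ as $s\to\infty$. It follows that the half-line is all of $\mathbb R$ and $U\equiv\mathbf 1/\bar a$. By the mirror image, $U(\infty)=-\mathbf 1/\bar b$ implies $U\equiv-\mathbf 1/\bar b$. In the only remaining case $\Phi(-\infty)<0<\Phi(\infty)$, which contradicts $\Phi'\le0$. ∎

Let

$$\xi(\lambda)=\inf\{x:\min_im_i(x)\le\lambda\},$$

with $\xi(\lambda)=\infty$ for $\lambda<\lambda_+$. We say that a solution is of *left type* if $v'=u^\lambda$ on $(-\infty,\xi(\lambda))$. *Right type* is the mirror image.

**Lemma 3.2** *Every solution is of left type, is of right type, or equals $(v^*,\lambda^*)$ up to an additive constant in $v^*$. If there is a solution of left type with $\lambda\ge\lambda_+$, and $h$ is differentiable at $\xi(\lambda)$, then*

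$$m_i(\xi(\lambda))=\lambda\quad\Longrightarrow\quad m_i'(\xi(\lambda))=0.\tag{12}$$

**Proof.** Suppose $u=v'>0$ near $-\infty$. On the maximal left half-line where this holds, $y=u-u^\lambda$ satisfies $y'=Qy$ and $\nu y=0$. It grows subexponentially, so $y(x)=e^{sQ}y(x-s)\to0$ as $s\to\infty$. Hence $u=u^\lambda$ there, the half-line ends at $\xi(\lambda)$, and the solution is of left type. Likewise it is of right type if $u<0$ near $\infty$.

Otherwise Lemma 3.1 gives $u/h\to-\mathbf 1/\bar b$ at $-\infty$ and $u/h\to\mathbf 1/\bar a$ at $\infty$. Then $v$ attains its minimum at some $(x,i)$, where (6) gives $0\ge h(x)-\lambda$. So $\lambda=\lambda^*$.

On the interval of minimizers of $h$ we now have $w=0$, hence $u=0$ and $Av=0$. Normalize $v=v^*=0$ there. The derivative of $v^*$ has the same asymptotics as $u$, so $v-\theta v^*$ attains its minimum for each $\theta\in(0,1)$. At a minimum point, (6) and the homogeneity of $H$ give $0\ge(1-\theta)(h(x)-\lambda^*)$. The minimum is therefore zero. Letting $\theta\to1$ gives $v\ge v^*$, and the reverse inequality follows in the same way.

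Finally, in (12) the function $w_i\ge0$ is differentiable at $\xi(\lambda)$ and vanishes there. Its derivative, computed from the left, is $a_im_i'(\xi(\lambda))/\bar a$, and it must be zero. ∎

The next estimate is the source of the exponent $1/3$.

**Lemma 3.3** *There is a nondecreasing function $G_+:[\lambda_+,\lambda^*]\to\mathbb R$ such that*

$$(\lambda-\lambda')^{1/3}\le G_+(\lambda)-G_+(\lambda')\tag{13}$$

*whenever $\lambda_+\le\lambda'<\lambda$ and a solution of left type with constant $\lambda$ exists.*

**Proof.** On $[\lambda_+,\lambda^*]$ the function $\xi$ is strictly decreasing and bounded. Let $\mu$ be the measure $dx+dh'$, and set

$$x_0=\xi(\lambda),\qquad x_1=\xi(\lambda'),\qquad L=\mu([x_0,x_1))\ge x_1-x_0.$$

By (8), the constants $C$ below are independent of $\lambda$, $\lambda'$ and the solution.

Suppose $u_i(x)<0$ for some $x\in(x_0,x_1]$. Since $u(x_0)\ge0$, the function $w_i$ has a zero $t\in[x_0,x)$. As $w_i\ge0$, we have $w_i'(t-)\le0$. For a.e. $s\in(t,x)$, therefore,

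$$w_i'(s)\le w_i'(s)-w_i'(t-)\le C(s-t)+h'(s)-h'(t-)\le CL.$$

Thus $w_i(x)\le CL^2$. The vector $n$ with components $n_i=\max\{-u_i,0\}$ consequently satisfies $|n|\le CL^2$ on $[x_0,x_1]$.

Since $w=Du+kn$, the difference $Y=w-Du^\lambda$ solves

$$Y'=AD^{-1}(Y-kn),\qquad Y(x_0)=0.$$

Gronwall's inequality gives $|Y(x_1)|\le CL^3$. Choose $i$ with $m_i(x_1)=\lambda'$. Then $w_i(x_1)\ge0$ gives $Y_i(x_1)\ge a_i(\lambda-\lambda')/\bar a$. Hence (13) holds with $G_+(\lambda)=C\mu([\xi(\lambda),\xi(\lambda_+)))$. ∎

**Theorem 3.4** *Assume (3)–(5). Then $\Sigma=(-\infty,\lambda_c]\cup K$, where $K$ is compact, $\min K=\lambda_c$, $\max K=\lambda^*$, and $K$ satisfies (2). The upper box dimension of $K$ is at most $1/3$. If $h$ is real analytic, $K$ is finite.*

**Proof.** Put $K=\Sigma\cap[\lambda_c,\lambda^*]$. By Theorems 2.2 and 2.3 it is compact and contains both endpoints. Let $G=G_++G_-$, where $G_-$ is the mirror image of $G_+$. Lemmas 3.2 and 3.3 give

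$$(\lambda-\lambda')^{1/3}\le G(\lambda)-G(\lambda')\qquad(\lambda\in K,\ \lambda_c\le\lambda'<\lambda),$$

at first for $\lambda\ne\lambda^*$. After increasing $G(\lambda^*)$ it holds for $\lambda^*$ too.

Summation over the gaps bounds the series in (2) by $G(\lambda^*)-G(\lambda_c)$. The monotone function $G$ has infinite left derivative at each point of $K\setminus\{\lambda_c\}$, so $K$ is null. The inequality also shows that an $\varepsilon$-separated subset of $K$ has at most $1+C\varepsilon^{-1/3}$ points.

If $h$ is analytic, then by (10) the functions $m_i$ and $\tilde m_i$ are analytic, and they are nonconstant. By Lemma 3.2, each point of $K\setminus\{\lambda^*\}$ is a critical value of one of them, taken in a fixed bounded interval. There are finitely many such values. ∎

## 4 The inverse problem

We now fix $k$ and a reversible chain satisfying (3), and construct a cost with prescribed $K$. All birth–death chains are reversible, and in particular so are all two-state chains. Since $m(x)$ depends only on the values of $h$ to the left of $x$, we can build $h$ from left to right. The first lemma supplies its left part.

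**Lemma 4.1** *There are a state $r$ and a polynomial $g$ of degree at least two, convex and decreasing on $(-\infty,0]$, with the following properties. If $y$ denotes the function $m$ of (9) for the cost $g$, then*

$$y'<0\text{ on }(-\infty,0],\qquad y_r(0)=0<y_j(0)\quad(j\ne r),\tag{14}$$

$$\sum_{j\ne r}q_{rj}\Big(y_j'(0)-\frac{a_r}{a_j}y_r'(0)\Big)<0.\tag{15}$$

*For $d=2$ we have $r=1$.*

**Proof.** With the notation of (11), put

$$\zeta(t)=\mathbf 1-t\int_0^\infty e^{ts}\rho(s)\,ds=\mathbf 1-\sum_l\frac{t}{\kappa_l-t}\varphi^l,\qquad0\le t<\kappa_1.$$

Formula (9) sends $e^{-tx}$ to $e^{-tx}\zeta(t)$, so (10) gives $A\zeta=t(\bar a\mathbf 1-D\zeta)$. Since $\zeta(0)=\mathbf 1$ and $\varphi^1$ has a positive component, $\min_j\zeta_j$ has a first zero $t_0\in(0,\kappa_1)$.

The rational functions $\zeta_j$ are pairwise different, because their limits at infinity are $\bar a/a_j$. Hence a single component $\zeta_r$ is strictly the smallest on a left neighbourhood of $t_0$, and $\zeta_r(t_0)=0$. For $d=2$ we have $\varphi^1=\rho(0)$, so $r=1$. The quantity

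$$\sum_{j\ne r}q_{rj}\Big(\zeta_j(t)-\frac{a_r}{a_j}\zeta_r(t)\Big)$$

equals $(A\zeta(t_0))_r=t_0\bar a>0$ at $t=t_0$. Fix $t\in(0,t_0)$ in that neighbourhood for which it is still positive.

Take $g(x)=(1-tx/n)^n$. For $x\le0$ and $\tau=t/(1-tx/n)\in(0,t]$, formula (9) gives

$$\frac{y'(x)}{g'(x)}=\mathbf 1-\frac{n-1}{n}\,\tau\int_0^\infty\Big(1+\frac{\tau s}{n}\Big)^{n-2}\rho(s)\,ds.$$

The integrand is dominated by $e^{ts}|\rho(s)|$. As $n\to\infty$, the right side tends to $\zeta(\tau)>0$ uniformly in $\tau\in[0,t]$. In particular $y'(0)\to-t\zeta(t)$, and similarly $y(0)\to\zeta(t)$. Take $n$ large and subtract the constant $y_r(0)$ from $g$. ∎

**Lemma 4.2** *Let $K$ be a compact set satisfying (2), with $\min K=0<\Lambda=\max K$, and let $\delta>0$. There are a decreasing map $\lambda\mapsto x_\lambda$ from $K$ to $[0,\delta]$, with $x_\Lambda=0$ and $x_0=\delta$, and a function $\chi\in C^{1,1}(\mathbb R)$ such that:*

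*(i) for each gap $(\alpha,\beta)$, $\chi$ is a positive multiple of $(x-x_\beta)^2(x_\alpha-x)^2$ on $(x_\beta,x_\alpha)$, and $\chi=0$ outside these intervals;*

*(ii) the function $f(x)=\Lambda-\int_0^x\chi$ satisfies $f(x_\lambda)=\lambda$ for all $\lambda\in K$.*

**Proof.** Put $x_\lambda=\eta\sum_{I\subset(\lambda,\Lambda)}|I|^{1/3}$, where the sum is over gaps and $\eta$ is chosen so that $x_0=\delta$. On $(x_\beta,x_\alpha)$ set

$$\chi(x)=30\eta^{-3}\frac{(x-x_\beta)^2(x_\alpha-x)^2}{(x_\alpha-x_\beta)^2}.$$

These pieces live on disjoint intervals, vanish with their first derivatives at the endpoints, and have uniformly bounded second derivatives. So $\chi\in C^{1,1}$. The integral of the displayed piece is $\beta-\alpha$, and (ii) follows because $K$ is null. ∎

**Theorem 4.3** *Assume (3), and let the chain be reversible. Let $K$ be a compact set with at least two points that satisfies (2). If $d\ge3$, assume also that $\max K$ is isolated in $K$. Then there is a cost $h$ satisfying (4) and (5) for which*

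$$\Sigma=(-\infty,\min K]\cup K.$$

*Near each end of the line, $h$ can be taken to be a polynomial of degree at least two.*

**Proof.** Adding a constant to $h$ translates $\Sigma$, so we may assume $\min K=0$ and $\max K=\Lambda$. The solution with constant $\lambda\in K\setminus\{\Lambda\}$ will have $u\ge0$, except that $u_r\le0$ on an interval $[x_\lambda,\ell]$. The main task is to make $u_r$ return to zero at $\ell$ for all these $\lambda$ at once.

*Step 1. A profile for $m_r$.* Take $r,g,y$ from Lemma 4.1, and let $e_r$ be the $r$th unit vector. Let $E$ be the matrix $D$ with $a_r$ replaced by $-b_r$. Put

$$B=AE^{-1},\qquad\theta=k/a_r>1,\qquad T(s)=1+\theta\big((e^{sB})_{rr}-1\big),\qquad S=T/T'.$$

We have $B_{rr}>0$, and $B_{rj}B_{jr}\le0$ for $j\ne r$. Hence $T(0)=1$, $T'(0)=\theta B_{rr}>0$ and $T''(0)\le\theta B_{rr}^2<T'(0)^2$. It follows that for small $\ell>0$,

$$T'>0,\quad S>0,\quad S'>0\qquad\text{on }[0,\ell].\tag{16}$$

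When $d=2$, the matrix $B$ has rank one, and

$$T'(s)=c_0e^{-\gamma s},\qquad c_0=\frac{kq_{12}}{k-1},\qquad\gamma=\frac{q_{21}}2-\frac{q_{12}}{k-1}.$$

Then $S(0)=1/c_0$ and $S'=1+\gamma S=(1+\gamma/c_0)e^{\gamma s}>0$. So in this case (16) holds for every $\ell$. Moreover

$$S(\ell)=o(e^{\omega\ell})\quad(\ell\to\infty),\qquad\text{where }\omega=\frac{q_{12}+q_{21}}2>\max\{\gamma,0\}.\tag{17}$$

Given $\ell$ with (16), put $\sigma(x)=S(\ell-x)$. Choose $\delta\in(0,\ell)$ so small that $|((1-\sigma')/\sigma)'|<2/\delta^2$ on $[0,\ell]$. With $f,\chi$ from Lemma 4.2, define

$$\psi=f+\sigma\chi\qquad\text{on }[0,\ell].$$

Then $\psi\ge f$, $\psi(x_\lambda)=\lambda$ for $\lambda\in K$, and $\psi=0$ on $[\delta,\ell]$.

For a gap $(\alpha,\beta)$, the function

$$\frac{\psi'}{\sigma\chi}=\frac2{x-x_\beta}-\frac2{x_\alpha-x}-\frac{1-\sigma'}{\sigma}$$

decreases strictly from $\infty$ to $-\infty$ on $(x_\beta,x_\alpha)$. The only critical point of $\psi$ there is thus a maximum, with value above $\beta$. Since $\psi\ge\beta$ on $[0,x_\beta]$, we conclude:

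$$\text{for }\lambda\in(0,\Lambda)\setminus K,\ \psi\text{ first equals }\lambda\text{ at a point of }(0,\delta)\text{ where }\psi'\ne0.\tag{18}$$

For $d=2$ we have $((1-\sigma')/\sigma)'=2(1+\gamma\sigma)/\sigma^2$ and $\sigma\ge1/c_0$. We may therefore take $\delta,f,\chi$ independent of $\ell>1$. Then $\|\psi\|_{C^{1,1}[0,\delta]}=O(S(\ell))$.

*Step 2. The cost up to $\ell$.* For $M>0$, let $h=\Lambda+Mg$ on $(-\infty,0]$, so that $m=\Lambda\mathbf 1+My$ there. Continue $m$ and $h$ to $[0,\ell]$ by

$$Dm'=Am+\big(a_r\psi'-(Am)_r\big)\mathbf 1,\qquad h=\nu m.\tag{19}$$

The $r$th equation gives $m_r=\psi$. Multiplication by $\pi$ gives $\bar ah'=a_r\psi'-(Am)_r$. Thus (10) holds, and $m$ is the function that (9) attaches to $h$.

Continue $y$ and $g=\nu y$ by (19) with $\psi'$ replaced by zero. On $[0,\ell]$ we then have

$$m=My+y^0,\qquad h=Mg+\nu y^0,$$

where $y^0$ solves the differential equation in (19) with $y^0(0)=\Lambda\mathbf 1$. Here $y_r=0$ and $\bar ag'=-(Ay)_r$. Comparing with (10) to the left of zero, we find

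$$\bar a\big(g'(0+)-g'(0-)\big)=-a_ry_r'(0-)>0,\qquad y_j'(0+)=y_j'(0-)-\frac{a_r}{a_j}y_r'(0-).$$

By (14) and (15), $g'(0+)<0<g''(0+)$. Hence for small $\ell$,

$$y_j>0\ (j\ne r),\quad g'<0,\quad g''>0\qquad\text{on }[0,\ell].\tag{20}$$

For $d=2$ we have $y_2=y_2(0)e^{-\omega x}$ and $g=\nu_2y_2$, so (20) holds for every $\ell$.

We choose the parameters as follows.

- If $d\ge3$, fix $\ell$ with (16) and (20), put $J=[0,\ell]$, and let $M\to\infty$.
- If $d=2$, put $J=[0,\delta]$, let $\ell\to\infty$, and determine $M$ by $h(\delta)=\Lambda e^{\omega(\ell-\delta)}$. By (17), $M$ is comparable to $e^{\omega\ell}$. On $[\delta,\ell]$, equation (19) gives $m_1=0$ and $h=\Lambda e^{\omega(\ell-x)}$.

In both cases $J$ is fixed, $M\to\infty$, and $\psi$ and $y^0$ are $o(M)$ in $C^{1,1}(J)$. Also $h$ is $C^1$ on $(0,\ell)$. For large $M$, therefore, $h$ is convex on $(-\infty,\ell]$, $h'(\ell-)<0$, and

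$$m_j\ge cM>\Lambda\qquad\text{on }J\quad(j\ne r),\tag{21}$$

with $c>0$ fixed. Moreover $h(\ell)>\Lambda$ if $d\ge3$, and $h(\ell)=\Lambda$ if $d=2$.

*Step 3. The solutions up to $\ell$.* Let $\lambda\in K\setminus\{\Lambda\}$. On $(-\infty,x_\lambda]$ put $u=u^\lambda$. This is nonnegative by (14), (21) and $\psi\ge f$, and $u_r(x_\lambda)=0$. On $[x_\lambda,\ell]$ solve

$$w'=Bw+h'\mathbf 1,\qquad w(x_\lambda)=Du^\lambda(x_\lambda),$$

and put $u=E^{-1}w$. Then $u$ is continuous and $\pi w=h-\lambda$. We claim that $w\ge0$, so that $w=H(u)$, and that $w_r(\ell)=0$.

The difference $Y=w-Du^\lambda$ satisfies

$$Y'=BY+\frac k{\bar a}(\psi-\lambda)Be_r,\qquad Y(x_\lambda)=0.\tag{22}$$

Apply variation of constants, and then integrate by parts using $f(x_\lambda)=\lambda$ and $f'=-\chi$. This gives

$$\begin{aligned}\frac{\bar a}{a_r}w_r(x)&=\psi(x)-\lambda+\int_{x_\lambda}^xT'(x-t)(\psi(t)-\lambda)\,dt\\&=\sigma(x)\chi(x)+\int_{x_\lambda}^xT'(x-t)\big[S(\ell-t)-S(x-t)\big]\chi(t)\,dt.\end{aligned}$$

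By (16) this is nonnegative, and it vanishes at $x=\ell$.

By (22), $Y=o(M)$ on $J\cap[x_\lambda,\ell]$, uniformly in $\lambda$. In view of (21), we can now fix $M$ (and $\ell$, if $d=2$) so large that $u_j\ge1$ there for all $j\ne r$.

For $d=2$ it remains to consider $w_2$ on $[\delta,\ell]$. There $u_1\le0$ and $h'<0$, so

$$w_2'=q_{21}(u_1-w_2/2)+h'\le-q_{21}w_2/2.$$

Thus $e^{q_{21}x/2}w_2$ is nonincreasing. Since $\pi_2w_2(\ell)=\Lambda-\lambda>0$, we get $w_2>0$. The claim is proved, and in particular $u(\ell)\ge0$.

*Step 4. Continuation beyond $\ell$.* If $d=2$, put $x^*=\ell$. If $d\ge3$, continue $h$ with slope $-\varepsilon$, where $0<\varepsilon<|h'(\ell-)|$, until it reaches the value $\Lambda$ at a point $x^*$. In both cases set

$$h(x)=\Lambda+N(x-x^*)+(x-x^*)^2,\qquad x\ge x^*,$$

with $N>0$. Then (4) and (5) hold, and $\lambda^*=\Lambda$.

Continue each $u$ from Step 3 by $Du'=Au+h'\mathbf 1$. We must check that $u\ge0$ on $[\ell,\infty)$. Once this holds up to $x^*$, it persists, because $h'>0$ beyond $x^*$ and $e^{sQ}$ has nonnegative entries. So let $d\ge3$ and $x=\ell+s\le x^*$. Then

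$$\begin{aligned}u(x)&=e^{sQ}u(\ell)-\varepsilon\int_0^se^{tQ}D^{-1}\mathbf 1\,dt\\&=\frac{h(x)-\lambda}{\bar a}\mathbf 1+(e^{sQ}-\mathbf 1\nu)u(\ell)-\frac\varepsilon{\bar a}\int_0^s\rho(t)\,dt.\end{aligned}$$

Since $\Lambda$ is isolated, $h(x)-\lambda$ has a positive lower bound independent of $\lambda$ and $\varepsilon$. The vectors $u(\ell)$ are uniformly bounded. The second line is therefore positive for $s\ge s_0$ and small $\varepsilon$, with $s_0$ independent of $\lambda$ and $\varepsilon$.

For $0\le s\le s_0$, irreducibility gives $e^{sQ}u(\ell)\ge e^{sQ}(\mathbf 1-e_r)\ge c's\mathbf 1$ with $c'>0$. The first line is then at least $(c'-\varepsilon)s\mathbf 1$. Hence $u\ge0$ on $[\ell,\infty)$ if $\varepsilon$ is small.

Lemma 2.1 and Theorem 2.2 now give $K\subset\Sigma$. For $\lambda=0$ the forcing term in (22) vanishes, so $u=m/\bar a$ everywhere and $m\ge0$. As $m_r(\delta)=0$, we have $\lambda_+=0$. Thus $(-\infty,0]\subset\Sigma$.

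*Step 5. There are no other eigenvalues.* Let $\lambda\in(0,\Lambda)\setminus K$. By (14) and (21), $\xi(\lambda)$ is the first point at which $\psi=\lambda$. So (12) and (18) exclude a solution of left type.

For $x\ge x^*$ we have

$$\tilde m(x)=N\Big((x-x^*)\mathbf 1-\int_0^\infty\tilde\rho\,ds\Big)+P(x),$$

where the components of $P$ are monic quadratics independent of $N$. The vector $\int_0^\infty\tilde\rho\,ds$ lies in $\ker\tilde\nu$, and $\tilde Q$ maps it to $-\tilde\rho(0)\ne0$. Hence it has a positive component. For large $N$ we obtain $\min_i\tilde m_i(x^*)<0$ and $\tilde m'>0$ on $(x^*,\infty)$. The last point at which $\min_i\tilde m_i=\lambda$ then lies in $(x^*,\infty)$, and the mirror image of (12) excludes a solution of right type. By Lemma 3.2, $\lambda\notin\Sigma$. ∎

Theorems 2.3, 3.4 and 4.3 together settle the case of two states.

**Corollary 4.4** *Let $d=2$, and fix $k>2$ and $q_{12},q_{21}>0$. A subset of $\mathbb R$ equals $\Sigma$ for some cost satisfying (4) and (5) if and only if it has the form $(-\infty,\min K]\cup K$, where $K$ is compact, has at least two points and satisfies (2).*

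The exponent in (2) cannot be lowered for any reversible chain. Indeed, take a null Cantor set with $2^{n-1}$ gaps of length $8^{-n}n^{-6}$ for each $n\ge1$, and add an isolated point on its right. Theorem 4.3 applies to this set, while its gap sum diverges for every exponent below $1/3$. For $d\ge3$ we do not know when $\lambda^*$ can be an accumulation point of $K$.

## 5 Examples

**Example 5.1** Take the data of [10, §5]: $h(x)=x^2$, $k=3$, $d=2$ and $q_{12}=q_{21}=1$. Then $\rho(s)=e^{-3s/2}(1/2,-1/4)^{\mathsf T}$, and

$$m_1(x)=\Big(x+\frac13\Big)^2-\frac59,\qquad m_2(x)=\Big(x-\frac16\Big)^2+\frac7{36}.$$

Also $\tilde m_1(x)=m_2(-x)$ and $\tilde m_2(x)=m_1(-x)$. The only critical value not exceeding $\lambda^*=0$ is $-5/9$. By Theorems 2.2 and 2.3 and Lemma 3.2,

$$\Sigma=(-\infty,-5/9]\cup\{0\}.$$

Up to an additive constant, the convex solution is the only $C^1$ solution with $\lambda>-5/9$.

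**Example 5.2** Let $h(x)=\max\{c_+x,-c_-x\}$ with $c_\pm>0$, and take any irreducible chain and any $k$ satisfying (3). For $x\le0$ we have $m(x)=-c_-\big(x\mathbf 1+\int_0^\infty\rho\,ds\big)$. For $x\ge0$, (10) gives $m(x)\ge e^{xQ}m(0)$. Hence $\lambda_+=\min_im_i(0)$, which is negative by the argument in Step 5. For $\lambda>\lambda_+$ we have $\xi(\lambda)<0$, and (12) fails. Together with the mirror image, this yields

$$\Sigma=(-\infty,\lambda_c]\cup\{0\},\qquad\lambda_c=-\min\Big\{c_-\max_i\int_0^\infty\rho_i\,ds,\ c_+\max_i\int_0^\infty\tilde\rho_i\,ds\Big\}<0.$$

**Example 5.3** Reversibility cannot be dropped from Theorem 2.3. Let $d=3$ and $q_{12}=q_{23}=q_{31}=1$, with all other jump rates zero. As $k\to\infty$ we have $k\tilde Q\to A$. So for large $k$ the nonzero eigenvalues of $\tilde Q$ are $-\alpha\pm\mathrm i\beta$, with $\alpha/\beta\to\sqrt3$.

Let $s_0>0$ be the least number with $e^{\mathrm i\beta s_0}=-1$, and put $\eta=e^{-\alpha s_0}$. Then $\tilde\rho(s+s_0)=-\eta\tilde\rho(s)$, and $\eta$ has a positive limit as $k\to\infty$. Take

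$$h(x)=|x|+\eta^{-1}\max\{x-s_0,0\}.$$

The integral $\int_0^\infty\tilde\rho(s)h'(x+s)\,ds$ vanishes at $x=0$. Its Lipschitz constant in $x$ is at most

$$(2+\eta^{-1})\sup_s|\tilde\rho(s)|=\frac{2+\eta^{-1}}{k-3}.$$

For large $k$ this is less than one, so $\tilde m\ge(h-|x|)\mathbf 1\ge0$. Thus $\lambda_c=\lambda^*=0$ and $\Sigma=(-\infty,0]$.
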